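# The Exact Sample Size for Graph Estimation From Multi-attribute Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-attribute Gaussian graphical model, each of $p$ nodes carries a vector of $k$ attributes, and the strength of an edge is a partial canonical correlation. For graphs of maximal degree $s$, Kolar, Liu and Xing showed that order $s^2k^2\log(pk)$ samples suffice under an irrepresentable condition, and asked whether this can be improved. We determine the required sample size, including its leading constant, when nodes have many attributes. If every edge has strength at least a fixed $\rho$ and $\log p=o(k)$, the threshold for exact recovery is
$$n^*=k\,(s+\rho^{-2}).$$
With $(1+\epsilon)n^*$ samples, an explicit estimator recovers the graph with no condition on eigenvalues, incoherence or the ranks of the blocks. With $(1-\epsilon)n^*$ samples, no estimator is uniformly consistent. At the threshold, two candidate neighborhoods may together contain more attributes than there are samples. We compare them by combining a penalized partial canonical correlation analysis with variance estimation on a small held-out sample.

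**Keywords:** Graphical model selection; Minimax threshold; Multi-attribute data; Partial canonical correlation; Phase transition.

## 1 Introduction

The nodes of a network are often vectors. A brain region consists of many voxels, and a pathway consists of many genes. The number of attributes at a single node can then be comparable to the number of subjects, and it becomes the main limit on what can be learned. Kolar, Liu and Xing (2014) introduced a graphical model for such data. This paper determines how many samples are needed to recover its graph.

The setting is as follows. Let $X=(X_1^T,\dots,X_p^T)^T\sim N(0,\Sigma)$, with $X_a\in\mathbb R^k$ and $\Omega=\Sigma^{-1}$. The graph $G=(V,E)$ on $V=\{1,\dots,p\}$ joins $a$ and $b$ when the block $\Omega_{ab}$ is non-zero. The partial canonical correlation $\rho_{ab}$ is the largest correlation between linear combinations of $X_a$ and $X_b$, conditionally on all other nodes. For $1\le s<p$ and $0<\rho<1$, let $\mathcal M(p,k,s,\rho)$ be the set of all $\Sigma\succ0$ whose graph has maximal degree at most $s$ and satisfies $\rho_{ab}\ge\rho$ on every edge. The goal is to recover $G$ from $n$ independent copies of $X$.

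Kolar, Liu and Xing penalize the likelihood by the Frobenius norms of the blocks. Their guarantee requires an irrepresentable condition, $n\gtrsim s^2k^2\log(pk)$, and $\|\Omega_{ab}\|_F\gtrsim k\{\log(pk)/n\}^{1/2}$ on edges, with constants that depend on $\Sigma$. They asked whether the sample size can be lowered, as it can for the group Lasso in regression (Lounici et al., 2011). Tugnait (2025) treats sparse-group and non-convex penalties, with error bounds that again involve $k^2\log(p)/n$. For scalar nodes, Wang, Wainwright and Ramchandran (2010) give lower bounds, and Misra, Vuffray and Lokhov (2020) show that $O(s\rho^{-2}\log p)$ samples suffice without eigenvalue conditions.

Exact thresholds are known for a single pair of vectors. When the cross-covariance has fixed rank, the largest sample canonical correlation leaves the noise spectrum of Wachter (1980) at an explicit signal level (Bao et al., 2019). Bykhovskaya and Gorin (2023) study the accuracy of the sample canonical variables. Below that level, tests based on the sample canonical correlations cannot be consistent against rank-one alternatives (Johnstone and Onatski, 2020).

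These results suggest a benchmark. Suppose that all edges except $\{a,b\}$ are known. Regressing out the other $s-1$ neighbors of $a$ leaves $n-(s-1)k$ observations. The transition then occurs at $\rho^2=k/(n-sk)$, that is, at
$$n^*=k(s+\rho^{-2}).\tag{1}$$

There are two obstacles to reaching (1) when the graph is unknown. First, the usual way to refute a wrong neighborhood is to regress on its union with the true one, as in Misra et al. (2020). That union can have $2sk>n^*$ attributes. Second, the conditional cross-covariances can have any rank and any scale. The leading sample canonical direction may then reflect a dependence that a wrong neighborhood explains almost equally well.

Our contributions are the following. (i) We construct an estimator that overcomes both obstacles and recovers every graph in the class from $(1+\epsilon)n^*$ samples, provided $\log p$ is at most a small multiple of $k$. (ii) The estimator tolerates arbitrarily weak edges: it finds all edges of strength at least $\rho$ and reports no false ones. (iii) We prove a matching lower bound for all estimators, which holds even if only one edge is in doubt. Thus, to first order, not knowing the rest of the graph costs no additional samples. To our knowledge, this is the first determination of the exact threshold for this class.

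## 2 Methodology

We use most of the sample to propose linear combinations $u^TX_a$, and the remainder to find out which nodes are indispensable for predicting them. All proofs are in Appendix B.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_{\mathbf X}$ for the projection onto the column space of $\mathbf X$. A standard Gaussian matrix has independent $N(0,1)$ entries. "With high probability" means with probability at least $1-Ce^{-ck}$, for constants $C,c>0$ whose dependence is specified in each statement.

Let $N(a)$ be the set of neighbors of $a$, and put
$$\mathcal T_a=\{T\subseteq V\setminus\{a\}:|T|\le s\},\qquad \Sigma_{a|T}=\operatorname{Var}(X_a\mid X_T).$$
The graph, the $\rho_{ab}$ and our procedures are invariant under an invertible linear map at each node. In the analysis we therefore assume that $\Omega_{aa}=I$ for all $a$.

Fix $a\ne b$ and let $R=-\Omega_{ba}$. Given the other nodes, $(X_a,X_b)$ has precision matrix $\begin{pmatrix}I&-R^T\\-R&I\end{pmatrix}$. A singular value decomposition shows that $\rho_{ab}=\|R\|$. Since conditioning reduces variance,
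$$\Sigma_{a|T}\succeq I,\quad\text{with equality if }T\supseteq N(a).\tag{2}$$
For the same reason, if $T$ contains neither $a$ nor $b$, then
$$\Sigma_{a|T}\succeq(I-R^TR)^{-1}\succeq I+R^TR,\qquad \Sigma_{b|T}\succeq(I-RR^T)^{-1}.\tag{3}$$

By (2) and (3), one unit vector $u$ with $\|Ru\|$ bounded away from zero certifies the edge $\{a,b\}$. Every set that omits $b$ predicts $u^TX_a$ noticeably worse than $N(a)$ does. We need to find such a vector, and to estimate these prediction errors.

Fix $\epsilon\in(0,1)$ and define
$$n_1=\lceil(1+\epsilon/2)n^*\rceil,\quad \nu=\lceil(1+\epsilon/2)k\rho^{-2}\rceil,\quad m=\nu+k,\quad \kappa=\tfrac14\{1-(1+\epsilon/2)^{-1/2}\}^2 .$$
Note that $sk+\nu\le n_1$. Let $S$ be the second moment matrix of the first $n_1$ observations, and let $S_{a|T}$ denote its Schur complements. Let $\mathcal E$ be the event
$$\kappa\Sigma_{AA}\preceq S_{AA}\preceq4\Sigma_{AA}\quad\text{for all }A\subseteq V\text{ with }|A|\le s+1.\tag{4}$$
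The singular value bound (F1) in Appendix B gives $\mathbb P(\mathcal E^c)\le2p^{s+1}e^{-\kappa n_1/2}$.

### 2.2 Penalized Partial Canonical Directions

We first estimate the scale of each node $b$. Choose $T\in\mathcal T_b$ such that
$$S_{b|T}\preceq(4/\kappa)S_{b|T'}\quad\text{for every }T'\in\mathcal T_b,$$
and set $\hat D_b=S_{b|T}$. If there is no such set, use $T=\emptyset$. Schur complements are monotone in the semidefinite order. On $\mathcal E$, therefore, $N(b)$ qualifies by (2), and every qualifying set gives
$$\kappa I\preceq\hat D_b\preceq(16/\kappa)I.\tag{5}$$

Now take $a\in V$, $T\in\mathcal T_a$ and $b\in T$. Using the first $|T|k+\nu$ observations, regress the data of $a$ and of $b$ on the data of $T\setminus\{b\}$. Write the residuals in an orthonormal basis of the residual space. This gives $m\times k$ matrices $\mathbf Y$ for $a$ and $\mathbf X$ for $b$. For $L>0$, let
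$$\hat u(a,b,T,L)\in\arg\max_{u\ne0}\ \frac{\min_z\{\|\mathbf Yu-\mathbf Xz\|^2+Lm\,z^T\hat D_bz\}}{\min_z\|\mathbf Yu-\mathbf Xz\|^2}.\tag{6}$$

This is a generalized eigenvalue problem. At $L=\infty$ it returns the usual sample partial canonical direction. Ridge penalties in canonical correlation analysis go back to Vinod (1976). Here the penalty discounts dependence that can be explained by a very small coefficient $z$, because such dependence certifies nothing through (3).

The analysis of (6) uses the following form of the phase transition. Its location is that of Bao et al. (2019). We need exponential probability bounds, arbitrary rank, and uniformity in the number of regressors, so we give a direct proof.

**Lemma 1.** *Let $0\le l\le k$, $\gamma=l/k$ and $x=\nu/k\ge1+\epsilon/2$. Put*
$$\lambda_l=\frac{\sqrt\gamma+\sqrt{x(x+\gamma-1)}}{x-1},\qquad\beta_l=(\lambda_l^2-1)^{1/2}.$$
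*Let $\mathbf Y=\mathbf XB+\mathbf Z$, where $\mathbf X$ has $\nu+l$ independent $N(0,\Gamma)$ rows in $\mathbb R^l$, $\Gamma\succ0$, and $\mathbf Z$ is an independent standard Gaussian matrix with $k$ columns. Define*
$$\Phi(\mathbf Y)=\max_{u\ne0}\frac{\|P_{\mathbf X}\mathbf Yu\|}{\|(I-P_{\mathbf X})\mathbf Yu\|}.$$

*(i) For each $\eta\in(0,1)$, we have $\Phi(\mathbf Z)\le(1+\eta)\beta_l$ with high probability.*

*(ii) There is $\delta=\delta(\epsilon)\in(0,1)$ such that, if $\|B^T\Gamma B\|\ge(1+\epsilon/3)/(x-1)$, then $\Phi(\mathbf Y)\ge(1+\delta)\beta_l$ with high probability.*

*The constants depend only on $\epsilon$ and, in (i), on $\eta$.*

The next lemma is the main step. A fixed finite grid of penalties produces a certifying direction, whatever the covariance matrix.

**Lemma 2.** *There are a finite set $\mathcal L\subset(0,\infty)$ and $\omega>0$ with the following property. Suppose that $|N(a)|\le s$ and $\rho_{ab}\ge\rho$. With high probability there is $L\in\mathcal L$ such that, for every matrix $\hat D_b$ satisfying (5), every maximizer $\hat u$ of (6) with $T=N(a)$ obeys*
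$$\|R\hat u\|^2\ge\omega\|\hat u\|^2.$$
*The set $\mathcal L$ and all constants depend only on $(\epsilon,\rho)$.*

The conclusion is uniform in $\hat D_b$, so it applies when $\hat D_b$ is computed from the same data.

### 2.3 Comparing Neighborhoods on Held-out Data

For a proposed direction $u$ and $T\in\mathcal T_a$, we want to estimate
$$\pi(u,T)=1/(u^T\Sigma_{a|T}u).$$
The first sample has been used to select $u$. The remaining $n-n_1$ observations may be far too few to fit a regression on $T$.

Kong and Valiant (2018) showed that a residual variance can be estimated from fewer observations than variables, by approximating the inverse covariance with a polynomial. To obtain a relative error bound from this idea, we need a bounded condition number. By (4), whitening with the first sample provides one.

Split the remaining observations into $q$ batches of size $\lfloor(n-n_1)/q\rfloor$. Let $\hat K$ be the second moment matrix of the vector $(u^TX_a,X_T)$ on the first sample, and let $\hat K_i$ be the same matrix on batch $i$. Define
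$$\hat\pi(u,T)=\kappa\sum_{j=0}^q\Big[(I-\kappa\hat K^{-1}\hat K_j)\cdots(I-\kappa\hat K^{-1}\hat K_1)\,\hat K^{-1}\Big]_{11},\tag{7}$$
where the empty product is $I$. Estimating a Neumann series with independent factors is a device also used by Agarwal, Bullins and Hazan (2017).

**Lemma 3.** *For every $\eta\in(0,1)$ there are $q,C,c$, depending only on $(\epsilon,\eta)$, such that the following holds when $n\ge(1+\epsilon)n^*$ and $k\ge C$. Condition on a first sample in $\mathcal E$, and fix $a$, $T\in\mathcal T_a$ and $u\ne0$. With probability at least $1-Ce^{-csk}$,*
$$|\hat\pi(u,T)-\pi(u,T)|\le\eta\,\pi(u,T).$$

Take $\mathcal L$ and $\omega$ from Lemma 2. Choose $\eta$ so that $(1+\eta)/(1-\eta)<\sqrt{1+\omega}$, and take $q$ from Lemma 3. The complete procedure is as follows.

1. Compute $\hat D_b$ for every node $b$.
2. For every node $a$, form $\mathcal U_a=\{\hat u(a,b,T,L):T\in\mathcal T_a,\ b\in T,\ L\in\mathcal L\}$.
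3. Compute $\hat\pi(u,T)$ for all $u\in\mathcal U_a$ and $T\in\mathcal T_a$.
4. For every ordered pair $a\ne b$, put $\{a,b\}$ in $\hat E$ if some $u\in\mathcal U_a$ satisfies
$$\max_{T\in\mathcal T_a}\hat\pi(u,T)>\sqrt{1+\omega}\ \max_{T\in\mathcal T_a,\ b\notin T}\hat\pi(u,T).\tag{8}$$

For fixed $s$ the computational cost is polynomial in $n$ and $p$; see Appendix A.

## 3 Consistent Graph Identification

Our main result states that this procedure attains the benchmark (1).

**Theorem 4.** *For all $\epsilon,\rho\in(0,1)$ there is $c=c(\epsilon,\rho)>0$ such that the following holds. Suppose that $\log p\le ck$ and*
$$n\ge(1+\epsilon)\,k\,(s+\rho^{-2}).$$
*Then for every $\Sigma\succ0$ whose graph has maximal degree at most $s$, with probability at least $1-e^{-ck}$,*
$$\big\{\{a,b\}:\rho_{ab}\ge\rho\big\}\subseteq\hat E\subseteq E.\tag{9}$$
*In particular, $\hat E=E$ with this probability whenever $\Sigma\in\mathcal M(p,k,s,\rho)$.*

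The constant does not depend on $s$, and the number of nodes may be exponential in $k$.

Appending independent standard normal attributes to a node changes neither the graph nor any $\rho_{ab}$. The theorem therefore covers nodes with different numbers of attributes, with $k$ the largest of them. The same device removes the restriction on $p$: for all $k$ and $p$,
$$n\ge(1+\epsilon)(s+\rho^{-2})\max\{k,\lceil c^{-1}\log p\rceil\}$$
gives (9) with probability at least $1-1/p$. For fixed edge strength, the requirement $s^2k^2\log(pk)$ thus becomes $s(k+\log p)$. This is the additive dependence familiar from the group Lasso, and it answers the question of Kolar, Liu and Xing with a different estimator.

The constant in Theorem 4 depends on $\rho$. For very weak edges one can afford to regress on the union of two neighborhoods, following Misra et al. (2020). This gives a bound that is uniform in $\rho$.

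**Proposition 5.** *For every $\epsilon\in(0,1)$ there is $c=c(\epsilon)>0$ such that the following holds for all $\rho\in(0,1)$. If $s\log p\le ck$ and $n\ge k\{2s+(1+\epsilon)\rho^{-2}\}$, there is an estimator that satisfies (9) with probability at least $1-e^{-ck}$, for every $\Sigma\succ0$ whose graph has maximal degree at most $s$.*

## 4 Limits of Graph Identification

A failure of the sample canonical correlations does not by itself rule out other estimators. The Hunt–Stein theorem justifies a reduction to invariant tests for triangular groups, but not for the general linear group (Lehmann and Romano, 2005, Chapter 8). We therefore use a triangular prior on the covariance within each node. Its canonical direction is drawn so that the data reveal little about it beyond their column space.

**Theorem 6.** *Let $\epsilon\in(0,1/2]$, $\rho\le1-\epsilon$ and*
$$n\le(1-\epsilon)\,k\,(s+\rho^{-2}).$$
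*Let $\hat G$ be any estimator, and put $p_0=\lfloor p/(s+1)\rfloor$.*

*(a) If $k\ge4/\epsilon$, there is $\Sigma\in\mathcal M(p,k,s,\rho)$ with $\mathbb P(\hat G=G)\le\exp(-c_0p_0)$, where $c_0>0$ depends only on $\epsilon$.*

*(b) For every $c_1>0$ there are $M$ and $k_0$, depending only on $(c_1,\epsilon,s,\rho)$, with the following property. If $k\ge k_0$, there is $\Sigma\in\mathcal M(p,k,s,\rho)$ with all eigenvalues in $[1/M,M]$ and $\mathbb P(\hat G=G)\le\exp(-e^{-c_1k}p_0)$.*

Theorem 4, Proposition 5 and Theorem 6(a) together give the exact threshold.

**Corollary 7.** *Let $k\to\infty$. Suppose either that $\rho$ is fixed and $\log p=o(k)$, with $s$ arbitrary, or that $s\rho^2\to0$ and $s\log p=o(k)$. Let*
$$\mathcal R=\inf_{\hat G}\ \sup_{\Sigma\in\mathcal M(p,k,s,\rho)}\mathbb P(\hat G\ne G).$$
*If $\liminf n/n^*>1$, then $\mathcal R\to0$. If $\limsup n/n^*<1$, then $\liminf\mathcal R>0$, and $\mathcal R\to1$ if in addition $p/s\to\infty$.*

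Part (b) shows that the threshold does not rely on diverging condition numbers. Fix $(\epsilon,s,\rho)$, let $p=\lfloor e^{ck}\rfloor$ with $c$ from Theorem 4, and take $c_1=c/2$. Then $(1+\epsilon)n^*$ samples suffice throughout the class. With $(1-\epsilon)n^*$ samples, the minimax error tends to one even over matrices with eigenvalues in a fixed interval.

We do not determine the leading constant when $\log p$ is a large multiple of $k$, or when $\rho\to0$ while $s\rho^2$ stays away from zero. We also do not know whether the threshold can be reached in time polynomial in $s$. The tuning constants are chosen to make the proofs work, and we make no claim about performance at small $k$.

## Appendix A. Complexity Analysis

We have $|\mathcal T_a|\le p^s$ and $|\mathcal U_a|\le|\mathcal L|sp^s$. Step 1 makes at most $p^{2s+1}$ semidefinite comparisons. Step 2 solves at most $|\mathcal L|sp^{s+1}$ generalized eigenvalue problems. Steps 3 and 4 make $O(|\mathcal L|sp^{2s+2})$ evaluations and comparisons of (7). All matrices have dimensions at most $n$. For fixed $(\epsilon,\rho)$, the procedure therefore uses $O(sp^{2s+2})$ standard matrix operations.

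## Appendix B. Technical Proofs

We use four standard facts.

**(F1)** If $\mathbf Z$ is a standard Gaussian $d_1\times d_2$ matrix, then with probability at least $1-2e^{-t^2/2}$, we have $\big|\|\mathbf Zu\|-\sqrt{d_1}\big|\le\sqrt{d_2}+t$ for all unit vectors $u$ (Davidson and Szarek, 2001).

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

**(F3)** Let $U$ and $U'$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E(U_{ij}-U_{i'j'})^2\le\mathbb E(U'_{ij}-U'_{i'j'})^2$ for all indices, with equality when $i=i'$. Then $\mathbb E\max_i\min_jU_{ij}\le\mathbb E\max_i\min_jU'_{ij}$ (Gordon, 1985).

**(F4)** Translating a centered Gaussian vector cannot increase the probability that it lies in a symmetric convex set (Anderson, 1955).

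In statements that hold with high probability we may assume that $k$ is large, by increasing $C$.

### B.1 Proof of Lemma 1

Write $\lambda=\lambda_l$ and $\beta=\beta_l$. The number $\lambda$ solves $(x-1)\lambda^2-2\sqrt\gamma\lambda-(x+\gamma)=0$. Also $\gamma(x+\gamma-1)\le x$. These facts and the formula for $\lambda$ give
$$\beta\sqrt x=\sqrt\gamma+\lambda,\qquad\sqrt\gamma\,\lambda\le\frac{x+\gamma}{x-1},\qquad1<\lambda\le\frac{x+1}{x-1}\le\frac5\epsilon.\tag{10}$$

If $l=0$, part (i) is trivial and part (ii) is vacuous, so assume $l\ge1$. Condition on $\mathbf X$, and choose orthonormal bases of its column space and of the complement. Then
$$\Phi(\mathbf Y)=\max_{u\ne0}\frac{\|(\mathbf M+\mathbf G)u\|}{\|\mathbf Hu\|},$$
where $\mathbf G$ and $\mathbf H$ are independent standard Gaussian matrices of sizes $l\times k$ and $\nu\times k$, and $\|\mathbf M\|=\|\mathbf XB\|$.

**Part (i).** Put $\beta'=(1+\eta)\beta$ and $\lambda'=(1+\beta'^2)^{1/2}$. With $u,y,z$ ranging over unit spheres and $w=(y,-\beta'z)$,
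$$F:=\max_u\{\|\mathbf Gu\|-\beta'\|\mathbf Hu\|\}=\max_{u,y}\min_z\ w^T\begin{pmatrix}\mathbf G\\\mathbf H\end{pmatrix}u.$$
Compare this process with $\lambda'g^Tu+h^Tw$, where $g,h$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by
$$2(1-\langle u,u'\rangle)(\lambda'^2-\langle w,w'\rangle)\ge0,$$
and this vanishes when $u=u'$. By (F3) and (10),
$$\mathbb EF\le\lambda'\sqrt k+\sqrt l-\beta'(\sqrt\nu-1)\le\beta'-\{(1+\eta)\lambda-\lambda'\}\sqrt k\le\beta'-\frac{\eta\sqrt k}{2\lambda}.$$
The last step uses $(1+\eta)^2\lambda^2-\lambda'^2\ge2\eta$. Since $F$ is $\lambda'$-Lipschitz, (F2) gives $F\le0$ with high probability.

**Part (ii).** Let $\mu=(1+\epsilon/4)(x+\gamma)/(x-1)$. By (10),
$$\mu\ge\max\{1,(1+\epsilon/4)\sqrt\gamma\,\lambda\}.$$
Apply a chi-square bound in the leading direction of $B^T\Gamma B$. It shows that $\|\mathbf M\|^2\ge\mu k$ with high probability. Fix such an $\mathbf M$, and rotate the rows so that its first row has norm $\|\mathbf M\|$.

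Given $\mathbf H$ and the first row of $\mathbf M+\mathbf G$, each sublevel set of $\Phi$ is convex and symmetric in the other rows. By (F4), it suffices to treat the case where the other rows of $\mathbf M$ vanish. This is the monotonicity argument of Anderson and Das Gupta (1964).

Let $w$ now be the first row of $\mathbf M+\mathbf G$, let $e_0=w/\|w\|$, and let $\mathbf G'$ consist of the other $l-1$ rows. For any fixed $\eta>0$, we have $\|w\|^2\ge(1+\mu-\eta)k$ with high probability. Set
$$\alpha_1=\beta/\lambda,\qquad\alpha_2=\sqrt\gamma/\mu,\qquad\alpha^2=\alpha_1^2+\alpha_2^2,\qquad\alpha_0^2=1-\alpha^2=\lambda^{-2}-\alpha_2^2,$$
with $\alpha,\alpha_0>0$. Since $\alpha_2\le\{(1+\epsilon/4)\lambda\}^{-1}$, both $\alpha_0$ and $\lambda^{-1}-\alpha_2$ are bounded below in terms of $\epsilon$.

We claim that, with high probability, there is a vector $u$ with
$$\langle u,e_0\rangle=\alpha_0,\quad\|\mathbf G'u\|\ge(\sqrt\gamma+\alpha_2-\eta)\sqrt k,\quad\|\mathbf Hu\|\le(\sqrt x-\alpha_1+\eta)\sqrt k.\tag{11}$$
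Granting this, and using $\alpha_2=\sqrt\gamma/\mu$,
$$\begin{aligned}k^{-1}\|(\mathbf M+\mathbf G)u\|^2&\ge\alpha_0^2(1+\mu)+(\sqrt\gamma+\alpha_2)^2-5\eta\\&=(\sqrt\gamma+\lambda^{-1})^2+\mu(\lambda^{-1}-\alpha_2)^2-5\eta.\end{aligned}$$
On the other hand, (10) gives $\beta(\sqrt x-\alpha_1)=\sqrt\gamma+\lambda^{-1}\le2$. The extra term $\mu(\lambda^{-1}-\alpha_2)^2$ is bounded below, and $\beta$ is bounded above, in terms of $\epsilon$. Part (ii) follows by taking $\eta$ small.

It remains to prove (11). We use a two-matrix version of Gaussian bidiagonalization (compare Dumitriu and Edelman, 2002). Fix an integer $J=J(\epsilon,\eta)$ with $\alpha^J\le\eta/4$. If $l-1\le J$, the bound on $\|\mathbf G'u\|$ is trivial for large $k$. In that case we append $J+1$ independent Gaussian rows to $\mathbf G'$ before running the construction.

For $j=0,\dots,J$, do the following.

- Write the component of $\mathbf G'e_j$ orthogonal to $f_0,\dots,f_{j-1}$ as $\chi_jf_j$, with $\chi_j>0$ and $\|f_j\|=1$. Define $\chi_j'f_j'$ from $\mathbf He_j$ in the same way.
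- Let $g_j$ and $h_j$ be the components of $\mathbf G'^Tf_j$ and $\mathbf H^Tf_j'$ orthogonal to $e_0,\dots,e_j$.
- Put $\xi_j=(\alpha_2g_j-\alpha_1h_j)/\alpha$, $\zeta_j=(\alpha_1g_j+\alpha_2h_j)/\alpha$, and $e_{j+1}=\xi_j/\|\xi_j\|$.

Each stage exposes one column and one row of each matrix, in bases determined by what was exposed before. By rotation invariance, the unexposed blocks remain independent standard Gaussian matrices. Hence $\xi_j$ and $\zeta_j$ are independent standard Gaussian vectors in $\{e_0,\dots,e_j\}^\perp$. The vector $\zeta_i$ is not used in later stages, so $\langle\zeta_i,e_j\rangle\sim N(0,1)$ for $j>i$. The variables $\chi_j$, $\chi_j'$ and $\|\xi_j\|$ have chi distributions with $l+O(J)$, $\nu+O(J)$ and $k+O(J)$ degrees of freedom.

For $i<j$ we have $\langle f_i,\mathbf G'e_j\rangle=\langle g_i,e_j\rangle$ and $\langle f_i',\mathbf He_j\rangle=\langle h_i,e_j\rangle$, where
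$$g_i=(\alpha_2\xi_i+\alpha_1\zeta_i)/\alpha,\qquad h_i=(\alpha_2\zeta_i-\alpha_1\xi_i)/\alpha.$$
Thus, with high probability, for all $j\le J$,
$$\mathbf G'e_j=\sqrt l\,f_j+\frac{\alpha_2}{\alpha}\sqrt k\,f_{j-1},\qquad\mathbf He_j=\sqrt\nu\,f_j'-\frac{\alpha_1}{\alpha}\sqrt k\,f_{j-1}',$$
up to errors of norm at most $\eta\sqrt k/(2J+2)$. Here $f_{-1}$ and $f'_{-1}$ are zero.

Take $u=\alpha_0\sum_{j=0}^J\alpha^je_j$. Up to errors of norm at most $\eta\sqrt k/2$,
$$\mathbf G'u=\alpha_0(\sqrt l+\alpha_2\sqrt k)\sum_{j<J}\alpha^jf_j+\alpha_0\alpha^J\sqrt l\,f_J,$$
$$\mathbf Hu=\alpha_0(\sqrt\nu-\alpha_1\sqrt k)\sum_{j\le J}\alpha^jf_j'+\alpha_0\alpha_1\alpha^J\sqrt k\,f_J'.$$
Since $\alpha_0^2\sum_{j<J}\alpha^{2j}=1-\alpha^{2J}$, the claim (11) follows. ∎

### B.2 Proof of Lemma 2

The residual of $X_a$ given its neighbors is standard Gaussian and independent of all other nodes. For $T=N(a)$ we therefore have
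$$\mathbf Y=\mathbf XR+\mathbf Z,$$
where $\mathbf X$ has independent $N(0,\Gamma)$ rows, $\Gamma=\Sigma_{b|N(a)\setminus\{b\}}$, and $\mathbf Z$ is independent and standard Gaussian.

Let $e,v$ be leading unit singular vectors of $R$, so that $Re=\rho_{ab}v$. Put $\theta=\rho^2/(1-\rho^2)$ and $x=\nu/k$. By (3) and the choice of $\nu$,
$$\Gamma\succeq I+\theta vv^T,\qquad\theta(x-1)\ge1+\epsilon/2.\tag{12}$$

Let $\sigma(u)=\|(I-P_{\mathbf X})\mathbf Zu\|$. Its square is the denominator in (6). Since $m\ge2k$ and $\nu\ge(1+\epsilon/2)k$, (F1) gives, with high probability and for all $z,u$,
$$\tfrac14\sqrt m\,\|\Gamma^{1/2}z\|\le\|\mathbf Xz\|\le2\sqrt m\,\|\Gamma^{1/2}z\|,\qquad c_2\sqrt m\,\|u\|\le\sigma(u)\le\|\mathbf Zu\|\le2\sqrt m\,\|u\|,\tag{13}$$
where $c_2=c_2(\epsilon)>0$.

Define a norm on $\mathbb R^m$ by
$$|y|_L=\min_z\{\|y-\mathbf Xz\|^2+Lm\,z^T\hat D_bz\}^{1/2}.$$
It suffices to prove that, for some $L\in\mathcal L$ and a constant $\eta>0$,
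$$\max_u\frac{|\mathbf Yu|_L}{\sigma(u)}\ge\max_u\frac{|\mathbf Zu|_L}{\sigma(u)}+\eta.\tag{14}$$
Indeed, the triangle inequality then gives $|\mathbf XR\hat u|_L\ge\eta\sigma(\hat u)\ge\eta c_2\sqrt m\|\hat u\|$. Taking $z=R\hat u$ and using (5) gives $|\mathbf XR\hat u|_L\le(16Lm/\kappa)^{1/2}\|R\hat u\|$. The lemma follows with $\omega=\eta^2c_2^2\kappa/(16\max\mathcal L)$.

**Choice of the penalty.** By (10), $\beta_l\ge x^{-1/2}\ge\rho/2$ and $\lambda_l\le5/\epsilon$. Hence there is $\eta=\eta(\epsilon,\rho)\in(0,1)$ such that
$$\{1+(1+\delta)^2\beta_l^2\}^{1/2}\ge\lambda_l+5\eta\quad\text{for all }0\le l\le k.\tag{15}$$
Let $\Lambda\ge1/\kappa$ be a sufficiently large constant, depending on $(\epsilon,\rho)$, and set
$$\mathcal L=\{\Lambda^{2j+1}:1\le j\le\lceil5/(\epsilon\eta)\rceil\}.$$
Let $\Pi_j$ be the spectral projection of $\Gamma$ onto its eigenvalues larger than $\Lambda^{2j}$, and put $l_j=k-\operatorname{rank}\Pi_j$. The sequence $\lambda_{l_j}$ is nondecreasing and lies in $[1,5/\epsilon]$. Some $j$ in the above range therefore satisfies
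$$\lambda_{l_{j+1}}\le\lambda_{l_j}+\eta.\tag{16}$$
Fix this non-random index and put $L=\Lambda^{2j+1}$.

For $i\in\{j,j+1\}$, let $Q_i=I-P_{\mathbf X\Pi_i}$, a projection of rank $\nu+l_i$. The matrices $\mathbf X\Pi_i$ and $\mathbf X(I-\Pi_i)$ are independent. Given the former,
$$Q_i\mathbf Y=Q_i\mathbf X(I-\Pi_i)R+Q_i\mathbf Z\tag{17}$$
is a regression of the form in Lemma 1, with $l=l_i$ and residual norm $\sigma(u)$. For this regression, $\max_u\|Q_i\mathbf Yu\|/\sigma(u)=\{1+\Phi(Q_i\mathbf Y)^2\}^{1/2}$, and the same holds with $\mathbf Z$ in place of $\mathbf Y$.

**The noise maximum.** Choose $z$ in the range of $\Pi_{j+1}$ with $\mathbf Xz=(I-Q_{j+1})\mathbf Zu$. By (13), $\|z\|\le8\Lambda^{-j-1}\|u\|$. Consequently, for large $\Lambda$,
$$|\mathbf Zu|_L\le\|Q_{j+1}\mathbf Zu\|+32\Big(\frac m{\kappa\Lambda}\Big)^{1/2}\|u\|\le\|Q_{j+1}\mathbf Zu\|+\eta\sigma(u).$$
Lemma 1(i) and (16) now give, with high probability,
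$$\max_u\frac{|\mathbf Zu|_L}{\sigma(u)}\le\lambda_{l_{j+1}}+2\eta\le\lambda_{l_j}+3\eta.$$

**The signal maximum.** It remains to show that the left side of (14) is at least $\lambda_{l_j}+4\eta$. Put $\tau=\epsilon/20$.

Suppose first that $\|\Pi_jv\|^2>\tau$. By (5) and (13), every $z$ satisfies
$$\|\mathbf X(v-z)\|^2+Lm\,z^T\hat D_bz\ge\frac{m\Lambda^2}{16}\big\{\|\Pi_j(v-z)\|^2+\|\Pi_jz\|^2\big\}\ge\frac{m\Lambda^2\tau}{32}.$$
Thus $|\mathbf Ye|_L\ge\rho\Lambda(m\tau/32)^{1/2}-2\sqrt m$, while $\sigma(e)\le2\sqrt m$. For large $\Lambda$, the ratio exceeds $5/\epsilon+4$, which is enough.

Suppose next that $\|\Pi_jv\|^2\le\tau$, and put $v'=(I-\Pi_j)v$. Then $\langle v,v'\rangle=\|v'\|^2\ge1-\tau$. By (12) and the identity $\rho^2(1+\theta)=\theta$, the signal variance of (17) for $i=j$, in the direction $e$, is
$$\rho_{ab}^2\,v'^T\Gamma v'\ge(1-\tau)^2\theta\ge\frac{1+\epsilon/3}{x-1}.$$
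Lemma 1(ii) and (15) give $\max_u\|Q_j\mathbf Yu\|/\sigma(u)\ge\lambda_{l_j}+5\eta$ with high probability. For all $y,z$,
$$\|Q_jy\|\le\|y-\mathbf Xz\|+\|\mathbf X(I-\Pi_j)z\|\le\|y-\mathbf Xz\|+2\sqrt m\,\Lambda^j\|z\|.$$
By (5), it follows that $\|Q_jy\|\le\{1+2(\kappa\Lambda)^{-1/2}\}|y|_L$. For large $\Lambda$, the left side of (14) is therefore at least $\lambda_{l_j}+4\eta$.

This proves (14). None of the events used depends on $\hat D_b$. ∎

### B.3 Proof of Lemma 3

Let $K$ be the covariance matrix of $(u^TX_a,X_T)$. Its dimension is at most $n^*$, and $\pi:=\pi(u,T)=(K^{-1})_{11}$. On $\mathcal E$ we have $\kappa K\preceq\hat K\preceq4K$. With $e_1$ the first coordinate vector, put
$$\Delta=\kappa\hat K^{-1/2}K\hat K^{-1/2},\qquad\hat\Delta_i=\kappa\hat K^{-1/2}\hat K_i\hat K^{-1/2},\qquad w_0=\sqrt\kappa\,\hat K^{-1/2}e_1.$$
Then $(\kappa/4)I\preceq\Delta\preceq I$ and $\pi=w_0^T\Delta^{-1}w_0\ge\|w_0\|^2$. Setting $w_i=(I-\hat\Delta_i)w_{i-1}$, we can write (7) as $\hat\pi=\sum_{j=0}^qw_0^Tw_j$.

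Choose $q$ with $(1-\kappa/4)^{q+1}\le\eta/2$. Then
$$0\le\pi-\sum_{j=0}^qw_0^T(I-\Delta)^jw_0\le\eta\pi/2.$$

For large $k$, each batch has size $n_2\ge\epsilon n^*/(4q)$. By (F1), outside an event of probability $2qe^{-n_2/2}$, all $\|\hat\Delta_i\|$ are at most $C_1=(2+2\sqrt{q/\epsilon})^2$. In that case $\|w_i\|\le C_1^i\|w_0\|$. Telescoping gives
$$w_0^Tw_j-w_0^T(I-\Delta)^jw_0=\sum_{i=1}^jw_0^T(I-\Delta)^{j-i}(\Delta-\hat\Delta_i)w_{i-1}.$$

Given the earlier batches, the $i$th term is an average of $n_2$ independent centered products of two Gaussian variables. Their standard deviations are at most $\|w_0\|$ and $\|w_{i-1}\|$. By Bernstein's inequality, for $\eta'\in(0,1)$ this term exceeds $\eta'\|w_0\|\|w_{i-1}\|$ in absolute value with probability at most $2e^{-c\eta'^2n_2}$.

Take $\eta'=\eta/(2q^2C_1^q)$ and sum over $i\le j\le q$. The total random error is at most $\eta\|w_0\|^2/2\le\eta\pi/2$. Since $n_2\ge\epsilon sk/(4q)$, the probability bound follows. ∎

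### B.4 Proofs of Theorem 4 and Proposition 5

**Theorem 4.** Consider the event on which $\mathcal E$ holds, the conclusion of Lemma 2 holds for all pairs with $\rho_{ab}\ge\rho$, and the conclusion of Lemma 3 holds for all $a$, $u\in\mathcal U_a$ and $T\in\mathcal T_a$. The sets $\mathcal U_a$ depend only on the first sample, and there are at most $|\mathcal L|p^{4s}$ such triples. The event therefore fails with probability at most
$$2p^{s+1}e^{-\kappa n_1/2}+Cp^2e^{-c'k}+Cp^{4s}e^{-c'sk},$$
where $C,c'$ depend only on $(\epsilon,\rho)$. This is at most $e^{-ck}$ when $c$ is small and $\log p\le ck$. Note that the latter condition forces $k\ge c^{-1}\log2$. We work on this event.

Suppose that $b\notin N(a)$. By (2), for every $u$, both population maxima in (8) are attained at $N(a)$. The ratio of the estimated maxima is thus at most $(1+\eta)/(1-\eta)<\sqrt{1+\omega}$. The same holds with $a$ and $b$ exchanged, so $\{a,b\}\notin\hat E$.

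Suppose that $\rho_{ab}\ge\rho$. Lemma 2 supplies $u\in\mathcal U_a$ with $\|Ru\|^2\ge\omega\|u\|^2$. By (2) and (3),
$$\pi(u,N(a))\ge(1+\omega)\,\pi(u,T)\quad\text{whenever }b\notin T.$$
The ratio of the estimated maxima is at least $(1+\omega)(1-\eta)/(1+\eta)>\sqrt{1+\omega}$. Hence $\{a,b\}\in\hat E$. ∎

**Proposition 5.** Fix $a<b$, and take $T,T'\in\mathcal T_a$ with $b\notin T$ and $b\in T'$. Form $\mathbf Y,\mathbf X$ as in §2.2, with $T\cup T'$ in place of $T$. This uses at most $2sk+\nu\le n$ observations. Join $a$ and $b$ if
$$\min_T\max_{T'}\Phi(\mathbf Y)>(1+\delta/2)\beta_k.$$

If $b\notin N(a)$, the choice $T=N(a)$ gives $B=0$ in Lemma 1 for every $T'$, and part (i) applies. If $\rho_{ab}\ge\rho$, then for every $T$ the choice $T'=N(a)$ gives $B=R$. The bounds (12) still hold, so $\|B^T\Gamma B\|\ge\theta\ge(1+\epsilon/2)/(x-1)$, and part (ii) applies. The constants in Lemma 1 depend only on $\epsilon$. A union bound over at most $p^{2s+2}$ regressions completes the proof. ∎

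### B.5 Proof of Theorem 6

We construct a hard test for one edge in a group of $s+1$ nodes, and then take independent copies of the group. In this subsection $C$ denotes an absolute constant, and $\nu$, $m$ and $\Lambda$ are redefined.

Let $J,t$ be positive integers such that $r=Jt$ satisfies $\max\{5,(1-\epsilon/2)k\}\le r\le k-2$. Put $\nu=\lfloor(1-\epsilon/2)r\rho^{-2}\rfloor$. The hypotheses imply $\nu\ge r$ and $n\le sr+\nu$. Extra observations can be discarded, so we may assume $n=sr+\nu$. Define
$$m=r+\nu,\qquad m_j=m-(j-1)t\quad(1\le j\le J+1),\qquad\Lambda=2(sn/t)^{1/2}.$$
Note that $m/2\le m_j\le m$.

**The prior for one node.** Let $\mathbf W$ be a standard Gaussian $n\times(s-1)r$ matrix, which holds the data of $s-1$ auxiliary nodes. Let $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_J)$ be standard Gaussian, with blocks of size $n\times t$. The data $\mathbf X=(\mathbf X_1,\dots,\mathbf X_J)$ of the node are
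$$\mathbf X_j=\mathbf X_{<j}A_j+\mathbf Z_j,\qquad\mathbf X_{<j}=(\mathbf W,\mathbf X_1,\dots,\mathbf X_{j-1}),\tag{18}$$
where $A_j$ has independent $N(0,\Lambda^{2j}/n)$ entries. Let $v=(v_1,\dots,v_J)\in\mathbb R^r$ have independent blocks
$$v_j\sim N\Big(0,\frac{m^2}{m_jm_{j+1}}I_t\Big),$$
and put $y=\mathbf Zv/\|v\|$. The variables $\mathbf W$, $\mathbf Z$, $A_1,\dots,A_J$ and $v$ are independent. The vector $y$ will carry the dependence between two nodes.

Let $\mathcal V$ be the column space of $(I-P_{\mathbf W})\mathbf X$. It is also the column space of $(I-P_{\mathbf W})\mathbf Z$. Given $\mathbf W$, it is therefore a uniformly distributed $r$-dimensional subspace of an $m$-dimensional space.

**Lemma 8.** *On an enlarged probability space there is a vector $\tilde y$ with $\mathbb E\|y-\tilde y\|^2\le Ct$ and*
$$\tilde y=P_{\mathbf W}g+\chi\xi.$$
*Here, given $(\mathbf W,\mathbf X)$, the variables $g,\chi,\xi$ are independent, $g$ is standard Gaussian, $\chi^2$ is chi-square with $m$ degrees of freedom, and $\xi$ is uniform on the unit sphere of $\mathcal V$.*

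*Proof.* Let $P_j=P_{\mathbf X_{<j}}$ and $K_j=I+n^{-1}\Lambda^{2j}\mathbf X_{<j}\mathbf X_{<j}^T$. Given the earlier blocks, corresponding columns of $\mathbf X_j$ and $\mathbf Z_j$ form independent Gaussian pairs, with covariances $K_j$ and $I$ and cross-covariance $I$. We may therefore generate them as
$$\mathbf X_j=K_j^{1/2}\mathbf H_j,\qquad\mathbf Z_j=K_j^{-1/2}\mathbf H_j+(I-K_j^{-1})^{1/2}\mathbf G_j,$$
with independent standard Gaussian $\mathbf H_j,\mathbf G_j$. The $\mathbf G_j$ are then independent of $(\mathbf W,\mathbf X,v)$.

Define $\bar{\mathbf Z}_j=(I-P_j)\mathbf H_j+P_j\mathbf G_j$ and $\bar y=\bar{\mathbf Z}v/\|v\|$. Since $(1-\sqrt{1-z})^2\le z$ on $[0,1]$, each column of $\mathbf Z_j-\bar{\mathbf Z}_j$ has mean squared norm at most
$$2\,\mathbb E\operatorname{tr}(K_j^{-1}P_j)\le2n\Lambda^{-2j}\,\mathbb E\operatorname{tr}(\mathbf X_{<j}^T\mathbf X_{<j})^{-1}.$$

By (18), $\mathbf X_{<j}U=(\mathbf W,\mathbf Z_1,\dots,\mathbf Z_{j-1})$ for a unit triangular matrix $U$. This matrix is independent of the right side and satisfies $\|U\|\le1+\sum_{i<j}\|A_i\|$. By (F1), $\mathbb E\|U\|^2\le C\Lambda^{2j-2}$. The right side is standard Gaussian with $d\le sr-1$ columns, so its inverse Gram matrix has expected trace $d/(n-d-1)\le s$. The last display is thus at most $Csn/\Lambda^2\le Ct$. The coordinates of $v$ have independent symmetric signs, so cross terms vanish and
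$$\mathbb E\|y-\bar y\|^2\le Ct.\tag{19}$$

Next take the polar decomposition $(I-P_j)\mathbf X_j=(I-P_j)\mathbf H_j=Q_jD_j$. The columns of $Q=(Q_1,\dots,Q_J)$ are an orthonormal basis of $\mathcal V$, and $P_j=P_{\mathbf W}+\sum_{i<j}Q_iQ_i^T$. Since $I-P_j$ has rank $m_j$, (F1) gives $\mathbb E\|D_j-\sqrt{m_j}I\|^2\le Ct$.

Write $v_{>i}=(v_{i+1},\dots,v_J)$. Resolving the vectors $\mathbf G_jv_j$ along these orthogonal subspaces, we obtain
$$\bar y=P_{\mathbf W}g+\frac{Q\psi}{\|v\|},\qquad\psi_i=D_iv_i+\|v_{>i}\|\,\zeta_i.$$
Here $g,\zeta_1,\dots,\zeta_J$ can be taken to be independent standard Gaussian vectors, independent of $(\mathbf W,\mathbf X,v)$. Put
$$w_i=\mathbb E\|v_{>i}\|^2=m^2\Big(\frac1{m_{J+1}}-\frac1{m_{i+1}}\Big),\qquad\psi_i^0=\sqrt{m_i}\,v_i+\sqrt{w_i}\,\zeta_i.$$
Every coordinate of $\psi^0$ has variance $m^2/m_{i+1}+w_i=m^2/m_{J+1}$. This identity is the reason for the choice of the law of $v$. Thus $\psi^0$ is an isotropic Gaussian vector, independent of $(\mathbf W,\mathbf X,g)$. Set $\xi=Q\psi^0/\|\psi^0\|$ and draw $\chi$ independently. Then $\tilde y$ has the required conditional law, and
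$$\|\bar y-\tilde y\|\le\frac{2\|\psi-\psi^0\|}{\|v\|}+\Big|\frac{\|\psi\|}{\|v\|}-\chi\Big|.\tag{20}$$

For the first term of (20),
$$\mathbb E\big(\|\psi-\psi^0\|^2\mid v\big)\le Ct\|v\|^2+t\sum_{i=1}^J(\|v_{>i}\|-\sqrt{w_i})^2.$$
The coordinates of $v$ have variances in $[1,4]$. Hence $\mathbb E(\|v_{>i}\|-\sqrt{w_i})^4\le C$ by (F2), and $\mathbb E\|v\|^{-4}\le C/r^2$ because $r\ge5$. By the Cauchy–Schwarz inequality, the first term has second moment at most $C(t+tJ/r)\le Ct$.

For the second term, $\|\psi\|/\|v\|=\|(I-P_{\mathbf W})\bar y\|$ is within $\|y-\bar y\|$ of $\|(I-P_{\mathbf W})y\|$. The latter has the same law as $\chi$, whose variance is at most one. Together with (19), this proves the lemma. ∎

**The two hypotheses.** Generate two nodes $a$ and $b$ by (18), with the same $\mathbf W$ and independent draws of $(A_1,\dots,A_J,v)$. Under the null hypothesis, $\mathbf Z^a$ and $\mathbf Z^b$ are independent. Under the alternative, corresponding rows are jointly Gaussian with cross-covariance $\rho\,v^a(v^b)^T/(\|v^a\|\|v^b\|)$.

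Given the parameters, the observations are independent draws from a nonsingular Gaussian law. Given the auxiliary nodes, each of $a,b$ is an invertible affine image of its own noise. So $\rho_{ab}=0$ under the null and $\rho_{ab}=\rho$ under the alternative. Let $\mathbb P_0$ and $\mathbb P_1$ be the two mixture laws of $(\mathbf W,\mathbf X^a,\mathbf X^b)$.

In the one-node model, put
$$h=\sqrt\rho\,y+\sqrt{1-\rho}\,g',\qquad\tilde h=\sqrt\rho\,\tilde y+\sqrt{1-\rho}\,g',$$
with an independent standard Gaussian $g'$. Both vectors are standard Gaussian given $\mathbf W$, and $h$ is also independent of the parameters. Comparing covariances shows that $\mathbb P_1$ is obtained by drawing $(\mathbf W,h)$ and then drawing two independent copies of $\mathbf X$ given $(\mathbf W,h)$. Define $\tilde{\mathbb P}_1$ in the same way from $\tilde h$.

The chain rule and the data processing inequality for Kullback–Leibler divergence give
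$$\mathrm{KL}(\mathbb P_1\|\tilde{\mathbb P}_1)\le2\,\mathrm{KL}\big(\mathrm{law}(\mathbf W,\mathbf X,h)\,\|\,\mathrm{law}(\mathbf W,\mathbf X,\tilde h)\big)\le\frac\rho{1-\rho}\,\mathbb E\|y-\tilde y\|^2\le\frac{Ct}\epsilon.\tag{21}$$
For the second inequality, condition on $(\mathbf W,\mathbf X,y,\tilde y)$ and compare two Gaussian laws with covariance $(1-\rho)I$.

**Lemma 9.** $\mathbb E_0(d\tilde{\mathbb P}_1/d\mathbb P_0)^2\le4/\epsilon$.

The ratio in this lemma is the invariant likelihood ratio studied asymptotically by Johnstone and Onatski (2020). We need a finite-sample bound.

*Proof.* Condition on $\mathbf W$. Two independent draws of $\tilde y$ given $\tilde h$ are jointly Gaussian, each standard, with cross-covariance $\rho I$. Let $f(\xi_a,\xi_b)$ be the joint density of their directions in the orthogonal complement of the columns of $\mathbf W$, relative to the uniform law on $S^{m-1}\times S^{m-1}$. The conditional law of $\mathbf X$ given $\tilde y$ depends only on $\xi$. Therefore $d\tilde{\mathbb P}_1/d\mathbb P_0$ is the average of $f$ over the unit spheres of $\mathcal V^a$ and $\mathcal V^b$.

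We use standard properties of spherical harmonics and hypergeometric series (Andrews, Askey and Roy, 1999). Let $Y_{i1},\dots,Y_{id_i}$ be an orthonormal basis of the harmonics of degree $i$. The function $f$ is bounded and rotation invariant, so in $L^2$,
$$f(\xi_a,\xi_b)=\sum_{i\ge0}\varphi_i\sum_{\ell=1}^{d_i}Y_{i\ell}(\xi_a)Y_{i\ell}(\xi_b),\qquad\varphi_i=\mathbb E_f\,Y_{i\ell}(\xi_a)Y_{i\ell}(\xi_b).$$
Under Gaussian measure, $z\mapsto Y_{i\ell}(z/\|z\|)$ has norm one and is orthogonal to all polynomials of degree less than $i$. Its Hermite expansion thus starts at degree $i$, which gives $0\le\varphi_i\le\rho^i$.

Let $p_i$ be the Gegenbauer polynomial for $S^{m-1}$, normalized by $p_i(1)=1$. Put $\tau_i=\mathbb E\,p_i(\langle\xi,\xi'\rangle)$, where $\xi,\xi'$ are independent and uniform on the unit sphere of $\mathcal V$. By the Funk–Hecke formula, the averages of the $Y_{i\ell}$ over this sphere are orthogonal random variables with second moments $\tau_i$. Under $\mathbb P_0$ the two subspaces are independent. Hence
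$$\mathbb E_0(d\tilde{\mathbb P}_1/d\mathbb P_0)^2=\sum_id_i\varphi_i^2\tau_i^2.$$

Odd degrees contribute zero. Write $(z)_j=z(z+1)\cdots(z+j-1)$. For even degrees,
$$p_{2j}(z)={}_2F_1\big(-j,\ j+\tfrac{m-2}2;\ \tfrac{m-1}2;\ 1-z^2\big),\qquad\mathbb E(1-\langle\xi,\xi'\rangle^2)^i=\frac{((r-1)/2)_i}{(r/2)_i}.$$
The Pfaff–Saalschütz identity states that
$${}_3F_2(-j,a,b;\,c,\,1+a+b-c-j;\,1)=\frac{(c-a)_j(c-b)_j}{(c)_j(c-a-b)_j}.$$
It yields
$$\tau_{2j}={}_3F_2\big(-j,\ j+\tfrac{m-2}2,\ \tfrac{r-1}2;\ \tfrac{m-1}2,\ \tfrac r2;\ 1\big)=\frac{(1/2)_j\,(\nu/2)_j}{((m-1)/2)_j\,(r/2)_j}.$$
The dimensions satisfy
$$d_{2j}\le2\binom{m+2j-2}{2j}=\frac{2\,((m-1)/2)_j\,(m/2)_j}{j!\,(1/2)_j}.$$
Combining the two,
$$d_{2j}\tau_{2j}^2\le2\,\frac{(m/2)_j(1/2)_j}{((m-1)/2)_j\,j!}\left\{\frac{(\nu/2)_j}{(r/2)_j}\right\}^2\le2(\nu/r)^{2j}.$$
The last inequality holds factor by factor, because $m\ge2$ and $\nu\ge r$. Since $\rho^2\nu/r\le1-\epsilon/2$, the second moment is at most $2\sum_j(1-\epsilon/2)^{2j}\le4/\epsilon$. ∎

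**The testing bound.** Let $\mathcal A$ be an event with $\mathbb P_1(\mathcal A)\ge1/2$. Applying (21) to its indicator gives $\tilde{\mathbb P}_1(\mathcal A)\ge\frac14e^{-2Ct/\epsilon}$. Lemma 9 and the Cauchy–Schwarz inequality give $\mathbb P_0(\mathcal A)\ge(\epsilon/4)\tilde{\mathbb P}_1(\mathcal A)^2$. Consequently every event $\mathcal A$ satisfies
$$\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\ge\eta:=e^{-C_\epsilon t},\tag{22}$$
where $C_\epsilon$ depends only on $\epsilon$.

**Embedding in the class.** Use the above construction for the first $r$ attributes of the $s+1$ nodes. Give attribute $r+1$ of $a$ and the auxiliary nodes the precision matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. Do the same with attribute $r+2$ of $b$ and the auxiliary nodes. These three parts are independent, and all remaining coordinates are independent standard normals.

Every pair in the group other than $\{a,b\}$ is now an edge of strength at least $\rho$. The value of $\rho_{ab}$ is unchanged. The added coordinates have the same law under both hypotheses, so (22) still holds.

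Form $p_0$ independent groups and leave the remaining nodes isolated. In each group, choose the hypothesis by an independent fair coin. Every resulting covariance matrix lies in $\mathcal M(p,k,s,\rho)$, and its graph determines all the coins. The posterior factorizes over the groups. By (22), the average success probability of any estimator is therefore at most
$$(1-\eta/2)^{p_0}\le e^{-\eta p_0/2}.$$
Some matrix in the class has success probability no larger than this average. Taking $t=1$ and $r=k-2$ proves part (a).

For part (b), fix $J\ge2C_\epsilon/c_1$ and let $t=\lfloor(k-2)/J\rfloor$. The requirements on $r$ hold for large $k$. Moreover, $\eta\ge e^{-c_1k/2}$ and $\Lambda\le2\{sJ(s+\rho^{-2})\}^{1/2}$.

Condition both priors on the event that $\|A_j\|\le C_2\Lambda^j$ for all $j$, at both nodes. By (F1), this event fails with probability at most $4Je^{-(C_2-2)^2n/2}$. As $t\le n$, this is at most $\eta/4$ for a suitable $C_2=C_2(\epsilon,J)$. Each mixture changes by at most $\eta/4$ in total variation, so (22) holds with $\eta/2$ in place of $\eta$. The average success probability is then at most $e^{-\eta p_0/4}$, which is at most $\exp(-e^{-c_1k}p_0)$ for large $k$.

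Finally, (18) gives
$$(\mathbf W,\mathbf X^a,\mathbf X^b)(I-\mathbf A)=(\mathbf W,\mathbf Z^a,\mathbf Z^b),$$
where $\mathbf A^{J+1}=0$ and $\|\mathbf A\|\le2C_2\sum_{j\le J}\Lambda^j$. Both $I-\mathbf A$ and its inverse are thus bounded in terms of $(c_1,\epsilon,s,\rho)$. The rows on the right have covariance eigenvalues in $[1-\rho,1+\rho]$. The added coordinates have precision eigenvalues in $[1-\rho,s]$. Hence all eigenvalues of $\Sigma$ lie in $[1/M,M]$ for some $M=M(c_1,\epsilon,s,\rho)$. ∎
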